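# Multi-Branch Matching Pursuit: The Exact Trade-off Between Branches and Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-Branch Matching Pursuit (MBMP) is a tree search for sparse recovery that spends computation in order to save measurements. Its original guarantee, the MB-coherence condition, cannot hold with fewer than order $K^2$ measurements at sparsity $K$, however many branches are used. We replace it by a weaker condition that tests competing atoms jointly. For complex Gaussian dictionaries with $n$ atoms, the new condition is asymptotically necessary as well as sufficient, and it gives the exact threshold for uniform recovery with $d$ branches. For $d\le(e-1)K$, the threshold is $(K+d)\log(n/K)/\log(1+d/K)$. When $\log d=o(\log(n/K))$, the same threshold is attained after the exponentially large tree is pruned to $\binom{K+d-1}{d-1}$ leaves. With $cK^2\log(n/K)$ measurements and $1/c$ not an integer, order $K^{\lfloor 1/c\rfloor}$ leaves are necessary and sufficient.

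## I. Introduction

Many sensing systems must identify a few active sources among a large number of candidates, and each measurement has a hardware cost. Compressed sensing models this task as the recovery of a matrix $\mathbf X$ with $K$ non-zero rows from $\mathbf Y=\mathbf{AX}$. The dictionary $\mathbf A$ has $m$ rows and $n\gg m$ columns, called atoms.

Greedy methods build the support one index at a time. Tropp's exact recovery condition (ERC) [2] certifies their choices, and it extends to rank-aware selection with several snapshots [3]. A single wrong choice ruins a $K$-step method, and for random dictionaries this obstructs uniform recovery [4]. Tree searches protect against such errors by keeping $d$ candidates at each step.

Rossi, Haimovich and Eldar [1] analyzed one such search, MBMP, under two conditions named MB-ERC and MB-coherence. The related Multipath Matching Pursuit (MMP) was analyzed through the restricted isometry property (RIP) in [5], [6]. Li, Wang and Yuan [7] obtained the optimal RIP condition for MMP,
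$$\delta_{K+d}<\sqrt{d/(K+d)}.\tag{1}$$
For Gaussian dictionaries and $d\le K$, it holds with $O((K^2/d)\log(n/K))$ measurements. Its optimality refers to a worst-case dictionary, so it does not locate the Gaussian threshold. All of these guarantees also use the full tree, whose size is exponential in $K$. As noted in [8], the analysis of [5] does not cover the pruning used in practice.

This work strengthens the guarantees of [1] in three ways:

(*i*) We introduce the *joint ERC*, a deterministic condition for recovery from noisy data. It is implied by MB-ERC, by MB-coherence and, in the noiseless case, by (1).

(*ii*) We find the number of Gaussian measurements, including the leading constant, at which MBMP starts to recover all $K$-sparse signals. The joint ERC holds just above this number, and the algorithm itself fails just below it. For $d\le(e-1)K$, condition (1) loses at least a factor of two. The conditions of [1] can lose an unbounded factor.

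(*iii*) We show that, for fixed $d$, a subtree of polynomial size attains the threshold, and that the degree of the polynomial is optimal.

Section II states the problem, and Section III describes the algorithm and its pruning. Section IV presents the guarantees, and Section V concludes. Proofs are collected in the Appendix.

We use the following notation. The atoms indexed by $S$ form $\mathbf A_S$. The orthogonal projector onto their span is $\Pi_S$, and $\Pi_S^\perp=\mathbf I-\Pi_S$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. The RIP constant is $\delta_q=\max_{|Q|=q}\|\mathbf A_Q^H\mathbf A_Q-\mathbf I\|$. As in [1], $d\_\max$ returns the $d$-th largest member of a list. Logarithms are natural, and "w.h.p." means with probability tending to one.

## II. Sparse Recovery Problem

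We observe
$$\mathbf Y=\mathbf{AX}+\mathbf E,$$
where $\mathbf A\in\mathbb C^{m\times n}$ has unit-norm columns $\mathbf a_g$ and $\mathbf E$ is noise. We call $\mathbf X\in\mathbb C^{n\times l}$ *$K$-sparse* if its row support $S$ has exactly $K$ elements. Its rank is arbitrary. We assume that $K$ is known and that $\mathbf A_S$ has full column rank.

The support is estimated through the problem
$$\min_{|T|=K}\|\Pi_T^\perp\mathbf Y\|_F.\tag{2}$$
Following [1], we assume that $S$ is the unique solution of (2). Without noise, this is automatic if any $2K$ atoms are independent. A search that returns its best candidate therefore *recovers* $\mathbf X$ exactly when $S$ is one of its candidates.

## III. Multi-Branch Matching Pursuit

### A. The tree

We recall the algorithm of [1]. A node carries a provisional support $C$ and an excluded set $\bar C\supseteq C$, both empty at the root. Its level is $|C|+1$.

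Let $\mathbf U_C$ be an orthonormal basis for the range of $\Pi_C^\perp\mathbf Y$. The refined atoms and their scores are
$$\bar{\mathbf a}_g^C=\frac{\Pi_C^\perp\mathbf a_g}{\|\Pi_C^\perp\mathbf a_g\|},\qquad \sigma_C(g)=\|\mathbf U_C^H\bar{\mathbf a}_g^C\|,$$
with $\bar{\mathbf a}_g^C=\mathbf 0$ if the denominator vanishes. List the indices outside $\bar C$ by decreasing score as $g_1,g_2,\ldots$, breaking ties by a fixed rule. The $j$-th child carries $C\cup\{g_j\}$ and $\bar C\cup\{g_1,\ldots,g_j\}$.

A leaf is thus specified by a sequence $(j_1,\ldots,j_K)$. MBMP with branch vector $[d_1,\ldots,d_K]$ visits the leaves with $j_i\le d_i$ for all $i$, and returns the one with the smallest residual.

### B. The correct path

In the unrestricted tree, start at the root and always move to the first child whose new index lies in $S$. We call this the *correct path*. At level $i$ it passes over $j_i-1$ indices outside $S$, which we call *skipped*. The path has three properties.

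1. Along it, $\bar C\cap S=C$. Hence an index skipped at $C$ has score at least $\tau_C\triangleq\max_{s\in S\setminus C}\sigma_C(s)$.
2. No index is skipped twice, because a skipped index enters $\bar C$.
3. No other path ends at $S$. An earlier child selects a wrong index, and a later child permanently excludes a correct one.

### C. Pruning and computational complexity

Let $\mathcal T_d$ be the subtree whose leaves satisfy
$$\sum_{i=1}^K(j_i-1)\le d-1.$$
This is a form of limited discrepancy search [9]. It recovers $\mathbf X$ exactly when fewer than $d$ indices are skipped along the whole correct path.

The subtree has $\binom{K+d-1}{d-1}\le(K+1)^{d-1}$ leaves, so it can be searched in polynomial time for fixed $d$. The branch vector $[d,\ldots,d,1]$ of [1] produces $d^{K-1}$ leaves. For $K=100$ and $d=4$, the two counts are $176{,}851$ and $4^{99}$.

## IV. Recovery Guarantees for MBMP

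We first define the joint ERC and show in Theorem 1 that it guarantees recovery on a given support. Theorem 2 treats all supports at once and gives the Gaussian threshold. Theorem 3 determines the necessary size of the tree. The discussion then measures the gap to earlier conditions.

### A. Joint ERC

Noise is quantified by the ratio OIR of [1], with the projection taken relative to the refined support atoms. For $C\subsetneq S$, it reads
$$\mathrm{OIR}_C=\frac1{\tau_C}\max_{g\notin S}\|\mathbf U_C^H\Pi_S^\perp\bar{\mathbf a}_g^C\|.$$
We set it to $+\infty$ if $\tau_C=0$. It vanishes when $\mathbf E=\mathbf 0$. The MB-ERC of [1] is
$$d\_\max_{g\notin S}\big\|(\bar{\mathbf A}^C_{S\setminus C})^\dagger\bar{\mathbf a}_g^C\big\|_1<1-\mathrm{OIR}_C.\tag{3}$$
It tests each outside atom against the residual most favorable to that atom. A node fails, however, only if $d$ outside atoms win against the *same* residual.

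**Definition 1 (Joint ERC).** A matrix $\mathbf Z$ is *admissible at $C$* if its columns lie in the span of $\bar{\mathbf A}^C_{S\setminus C}$ and $\|\mathbf Z^H\bar{\mathbf a}_s^C\|\le1$ for all $s\in S\setminus C$. Put
$$\rho_d(S,C)=\sup_{\mathbf Z\text{ admissible at }C}\ d\_\max_{g\notin S}\|\mathbf Z^H\bar{\mathbf a}_g^C\|,\qquad \rho_d(S)=\rho_d(S,\emptyset).$$
The joint ERC is the inequality $\rho_d(S,C)<1-\mathrm{OIR}_C$.

**Theorem 1 (Signals with a given support).** *Let $\gamma$ be the largest value of $\mathrm{OIR}_C$ on the correct path.*

*(a) If $\rho_{d_i}(S,C)<1-\mathrm{OIR}_C$ at level $i$ of the correct path for $i=1,\ldots,K$, then MBMP with branch vector $[d_1,\ldots,d_K]$ recovers $\mathbf X$.*

*(b) If $\rho_d(S)<1-\gamma$, then MBMP with branch vector $[d,\ldots,d]$ recovers $\mathbf X$.*

*(c) If $d\_\max_{g\notin S}\|\mathbf A_S^\dagger\mathbf a_g\|_1<1-\gamma$, then $\mathcal T_d$ recovers $\mathbf X$.*

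*Proof.* See Appendix A. ∎

If the last index is chosen to minimize the residual, as in the proof in [1], level $K$ needs only one branch and no condition. Part (b) reduces all levels to the root; for $d=1$ and one snapshot, such a reduction appears in [10]. Part (c) shows that the root condition of [1] already suffices for the pruned tree.

**Proposition 1.** *The quantity $\rho_d(S,C)$ is at most the left-hand side of (3). Moreover, if $\delta=\delta_{K+d}<1$, then*
$$\rho_d(S)^2\le\frac Kd\,\frac{\delta^2}{1-\delta^2}.$$

*Proof.* See Appendix A. ∎

MB-coherence implies (3), by [1, Appendix B]. Theorem 1 therefore contains both theorems of [1]. It also shows that (1) suffices for MBMP with noiseless data.

### B. Measurement threshold

From now on, $\mathbf H\in\mathbb C^{m\times n}$ has independent $\mathcal{CN}(0,1)$ entries and $\mathbf a_g=\mathbf h_g/\|\mathbf h_g\|$. This is the Gaussian dictionary studied numerically in [1]. We fix $0<\beta_0<1$ and consider any sequence of problems with
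$$K\to\infty,\qquad \Lambda\triangleq\log(n/K)\to\infty,\qquad 1\le d\le K(n/K)^{\beta_0}.\tag{4}$$
Define
$$m_*=\min_{1\le j\le d}\ \frac{K\log(n/K)+j\log(n/d)}{\log(1+j/K)}.\tag{5}$$

**Theorem 2 (All $K$-sparse signals).** *Assume (4) and fix $0<\epsilon<1/2$.*

*(a) There is $\gamma_0=\gamma_0(\epsilon,\beta_0)>0$ with the following property. If $m\ge(1+\epsilon)m_*$, then w.h.p. $\rho_d(S)\le1-\gamma_0$ for every $S$ of size $K$. On this event, MBMP with branch vector $[d,\ldots,d]$ recovers every $K$-sparse $\mathbf X$ whenever the OIR on the correct path stays below $\gamma_0$.*

*(b) If $\epsilon m_*\le m\le(1-\epsilon)m_*$, then w.h.p. there is a $K$-sparse vector that MBMP fails to recover from noiseless data, for every branch vector with $d_1\le d$.*

*(c) Let $d\le(e-1)K$. Then w.h.p. $\mathcal T_d$ recovers every $K$-sparse $\mathbf X$ from noiseless data, provided that one of the following holds:*

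- *$\log d=o(\Lambda)$ and $m\ge(1+\epsilon)m_*$;*
- *$m\ge\kappa_0(K^2/d)\log n$, where $\kappa_0$ is an absolute constant.*

*Proof.* See Appendices B and C. ∎

Formula (5) has two regimes, and every sequence in (4) has a subsequence that lies in one of them.

*Regime I: $d\le(e-1)K$.* The numerator in (5) is $(K+j)\Lambda+O(K)$, and $(1+t)/\log(1+t)$ decreases on $(0,e-1]$. Hence $j=d$ is asymptotically optimal, and
$$m_*\sim\frac{(K+d)\Lambda}{\log(1+d/K)}.\tag{6}$$
In particular, $m_*\sim K^2\Lambda/d$ when $d=o(K)$.

*Regime II: $d\ge(e-1)K$ and $\log(d/K)/\Lambda\to\beta\in[0,\beta_0]$.* Here
$$m_*\sim c_\beta K\Lambda,\qquad c_\beta=\min_{t>0}\frac{1+(1-\beta)t}{\log(1+t)}=(1-\beta)(1+t_\beta).\tag{7}$$
The last equality is the stationarity condition at the minimizer $t_\beta$. We have $t_0=e-1$, and $d/K\to\infty$ when $\beta>0$. The choice $j=\lfloor t_\beta K\rfloor$ is therefore feasible and asymptotically optimal.

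### C. Size of the tree

Let $\mathcal N(\mathbf A)$ be the smallest number of leaves in a subtree that recovers every $K$-sparse signal from noiseless data. A subtree is specified by a set of sequences $(j_1,\ldots,j_K)$. It may depend on $\mathbf A$, but not on $\mathbf Y$.

**Theorem 3 (Measurements versus leaves).** *Let $K,\Lambda\to\infty$ and $m\sim cK^2\Lambda$, where $c>0$ is fixed and $1/c$ is not an integer. Put $b=\lfloor1/c\rfloor$. There is $c'>0$, depending only on $c$, such that w.h.p.*
$$c'K^b\le\mathcal N(\mathbf A)\le\binom{K+b}{b}.$$

*Proof.* See Appendix D. ∎

### D. Discussion

The next proposition shows that the earlier conditions cannot reach the threshold in general, even with a sharper probabilistic analysis.

**Proposition 2.**

*(a) For any dictionary with unit-norm atoms and $n\ge2m$, MB-coherence at the root implies $m>(K-1)^2/2$, whatever the number of branches.*

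*(b) For the Gaussian dictionary under (4), MB-ERC at the root fails w.h.p. on any fixed support if $K\le m\le K^2/512$.*

*(c) For the Gaussian dictionary in Regime I and fixed $\epsilon>0$, condition (1) fails w.h.p. if $m_*\le m\le(2-\epsilon)m_*$.*

*Proof.* See Appendix E. ∎

For example, take $n=K^3$ and $d=K$. Both conditions of [1] need order $K^2$ measurements, whereas the threshold is about $2.89K\Lambda$.

Each doubling of $d$ halves the threshold as long as $d=o(K)$. The gain levels off at $d=(e-1)K$, where $m_*\sim eK\Lambda$. This parallels the constant $2e$ in the strong threshold of Donoho and Tanner for basis pursuit with real Gaussian matrices [11]. Any further gain in the leading constant requires $d/K$ to grow as a power of $n/K$. For instance, $c_{1/2}\approx1.80$ and $c_{0.9}\approx0.82$.

These results describe what branching achieves in a search of depth $K$. Basis pursuit, and greedy methods that select more than $K$ atoms [12], reach order $K\Lambda$ in polynomial time. The threshold is also a worst case over signals, attained at rank one. Signals of higher rank in general position admit better guarantees [13].

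## V. Conclusions

Testing competing atoms jointly yields a recovery condition for MBMP that contains MB-ERC and MB-coherence and is asymptotically exact for Gaussian dictionaries. For fixed $d$, branching divides the required number of measurements by $d$, and order $K^{d-1}$ leaves are necessary and sufficient for this saving.

Theorem 1 applies to any dictionary, including those of MIMO radar, but we have not determined the threshold for structured dictionaries. The leading constant for $\mathcal T_d$ also remains open when $\log d$ is not $o(\Lambda)$.

## VI. Appendix

The letter $\kappa$ denotes positive constants that may change between occurrences. We use three standard facts [14]. Below, $\mathbf W$ has independent $\mathcal{CN}(0,1)$ entries.

- **(F1)** If $f$ is 1-Lipschitz for the Frobenius norm, each tail of $f(\mathbf W)-\mathbb Ef(\mathbf W)$ beyond $u\ge0$ has probability at most $e^{-u^2}$.
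- **(F2)** If $\xi$ is the squared norm of a standard complex Gaussian vector in dimension $r$, then $\mathbb Ee^{-t\xi}=(1+t)^{-r}$ for $t>-1$. Also, $\mathbb P(|\xi-r|>u)\le2\exp(-\min\{u^2/r,u\}/\kappa)$.
- **(F3)** If $\mathbf W$ is $r\times q$, then $\mathbb E\|\mathbf W\|\le\kappa(\sqrt r+\sqrt q)$. If $q\le r$, then $\mathbb E\|\mathbf W^H\mathbf W/r-\mathbf I\|\le\kappa\sqrt{q/r}$.

Under (4), $\log n=o(K\Lambda)$. Whenever $K\Lambda=O(m)$, (F2) therefore gives, w.h.p.,
$$\max_g\big|\|\mathbf h_g\|^2/m-1\big|=o\big(\sqrt{K\Lambda/m}\big).\tag{8}$$

### A. Proofs of Theorem 1 and Proposition 1

We begin with the proposition. Let $\mathbf Z$ be admissible at $C$, and let $\mathbf v=(\bar{\mathbf A}^C_{S\setminus C})^\dagger\bar{\mathbf a}_g^C$. Then $\mathbf Z^H\bar{\mathbf a}_g^C=\sum_sv_s\mathbf Z^H\bar{\mathbf a}_s^C$, so
$$\|\mathbf Z^H\bar{\mathbf a}_g^C\|\le\|\mathbf v\|_1.\tag{9}$$
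This proves the first claim.

For the second claim, take $G$ disjoint from $S$ with $|G|=d$, and let $\boldsymbol\Gamma$ be the Gram matrix on $S\cup G$. For $\mathbf x$ supported on $S$, put $\mathbf v=\boldsymbol\Gamma\mathbf x$. The eigenvalues of $(1-\delta^2)\boldsymbol\Gamma^{-1}$ lie in $[1-\delta,1+\delta]$. Thus
$$\|\mathbf v_G\|\le\|\mathbf v-(1-\delta^2)\mathbf x\|\le\delta\|\mathbf v\|,$$
which gives $\|\mathbf v_G\|^2\le\frac{\delta^2}{1-\delta^2}\|\mathbf v_S\|^2$. Apply this to each column $\mathbf A_S\mathbf x$ of a matrix $\mathbf Z$ admissible at the root, and sum. We obtain
$$\sum_{g\in G}\|\mathbf Z^H\mathbf a_g\|^2\le\frac{K\delta^2}{1-\delta^2},$$
which proves the proposition.

For the theorem, consider a node $C$ of the correct path. The matrix $\mathbf Z=\Pi_S\mathbf U_C/\tau_C$ is admissible at $C$. Every index $g$ skipped there has score at least $\tau_C$, so the triangle inequality gives
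$$\|\mathbf Z^H\bar{\mathbf a}_g^C\|\ge1-\mathrm{OIR}_C.\tag{10}$$
Under the hypothesis of (a), fewer than $d_i$ outside indices satisfy (10). Hence $j_i\le d_i$, which proves (a).

Next, append an orthonormal basis for the span of $\mathbf A_C$ to the columns of $\mathbf Z$, and call the result $\mathbf Z'$. For any index $g$, with $\alpha_g=\|\Pi_C^\perp\mathbf a_g\|^2\in[0,1]$,
$$\|\mathbf Z'^H\mathbf a_g\|^2=\alpha_g\|\mathbf Z^H\bar{\mathbf a}_g^C\|^2+1-\alpha_g.$$
This is at most $1$ for $g\in S$, so $\mathbf Z'$ is admissible at the root. By (10), it is at least $(1-\gamma)^2$ for every index skipped at $C$. This proves (b).

Finally, (9) applied to $\mathbf Z'$ shows that every skipped index satisfies $\|\mathbf A_S^\dagger\mathbf a_g\|_1\ge1-\gamma$. Under the hypothesis of (c), there are fewer than $d$ such indices, and none is skipped twice. ∎

### B. Proof of Theorem 2(a) and 2(c)

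By passing to subsequences, we may work in Regime I or II. Let $j$ be the asymptotically optimal choice given there, and put
$$t=j/K,\qquad N=K\Lambda+j\log(n/d),\qquad M=m\log(1+t).$$
Then $t=O(1)$, $N\asymp K\Lambda$ and $M\asymp mt$. The assumption $m\ge(1+\epsilon)m_*$ gives $M\ge(1+\epsilon-o(1))N$. The constants $\kappa$ in this subsection depend only on $\beta_0$, and they are absolute in Regime I.

For disjoint sets $S$ and $J$ of sizes $K$ and $j$, define
$$\lambda_S=\lambda_{\min}(\mathbf A_S^H\mathbf A_S),\qquad \Omega_{S,J}=\|\Pi_S^\perp\mathbf H_J\|_F^2.$$
Fix a small $\eta>0$. Let $\mathcal G$ be the event that, for all $g$, $S$ and $J$,
$$\|\mathbf h_g\|^2\le(1+\eta)m,\qquad\|\mathbf H_S\|^2\le\kappa m,\qquad\Omega_{S,J}\ge(1-\eta)jm.$$
This event holds w.h.p. The first bound follows from (8). The second follows from (F1), (F3) and a union bound. For the third, apply (F2) in dimension $j(m-K)$. Here $K=o(m)$ and $jm$ is at least of order $K^2\Lambda$, while there are only $e^{O(K\Lambda)}$ pairs $(S,J)$.

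**Lemma 1.** *Let $\Phi_S$ be a seminorm on $j$-tuples of vectors in the span of $\mathbf A_S$, determined by $\mathbf H_S$. Suppose that $\Phi_S\le\|\cdot\|_F$ and $\mathbb E[\Phi_S(\Pi_S\mathbf H_J)\mid\mathbf H_S]\le w$. Call $(S,J)$ bad if*
$$\Phi_S(\Pi_S\mathbf H_J)^2\ge(1-\eta)\lambda_S\Omega_{S,J}/K.$$
*Then*
$$\mathbb P\big(\mathcal G\cap\{(S,J)\text{ is bad}\}\big)\le\exp\big(-(1-\kappa\eta-o(1))M+w^2/\eta\big).$$

*Proof.* Fix an $\eta$-net of the unit sphere of $\mathbb C^K$ with at most $(3/\eta)^{2K}$ points. Let $\mathbf x_0$ be a unit eigenvector for the smallest eigenvalue $\lambda$ of $\mathbf H_S^H\mathbf H_S$, and let $\mathbf x$ be a nearest net point. On $\mathcal G$,
$$\|\mathbf H_S\mathbf x\|^2-\lambda=(\mathbf x-\mathbf x_0)^H(\mathbf H_S^H\mathbf H_S-\lambda\mathbf I)(\mathbf x-\mathbf x_0)\le\kappa\eta^2m,$$
and $\lambda_S\ge\lambda/((1+\eta)m)$. A bad pair therefore satisfies, for some net point,
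$$\Phi_S^2\ge(1-3\eta)\,t\,\big(\|\mathbf H_S\mathbf x\|^2-\kappa\eta^2m\big).\tag{11}$$

By (F1) and $2w\sqrt u\le\eta u+w^2/\eta$,
$$\mathbb P(\Phi_S^2\ge u\mid\mathbf H_S)\le\exp\big(-(1-\eta)u+w^2/\eta\big).$$
This holds for every real $u$, since it is trivial for $u\le w^2$. Averaging over $\mathbf H_S$ with (F2), the probability of (11) for a fixed $\mathbf x$ is at most
$$e^{w^2/\eta+\kappa\eta^2tm}\,\big(1+(1-4\eta)t\big)^{-m}.$$
Concavity gives $\log(1+(1-4\eta)t)\ge(1-4\eta)\log(1+t)$. The net has $e^{o(M)}$ points, so a union bound completes the proof. ∎

*Proof of (a).* Take $\Phi_S$ to be the spectral norm. By (F3), we may take $w^2=O(K)$.

Suppose that $\rho_d(S)^2>1-\eta$. Then some admissible $\mathbf Z$ has $\|\mathbf Z^H\mathbf a_g\|^2\ge1-\eta$ on a set $G$ of $d$ outside indices. Admissibility gives $\lambda_S\|\mathbf Z\|_F^2\le\|\mathbf Z^H\mathbf A_S\|_F^2\le K$. Hence every $J\subseteq G$ of size $j$ satisfies
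$$(1-\eta)\Omega_{S,J}\le\|\mathbf Z^H\mathbf H_J\|_F^2\le\frac K{\lambda_S}\|\Pi_S\mathbf H_J\|^2.$$
There are thus at least $\binom dj$ bad pairs. Also,
$$\binom nK\binom nj\Big/\binom dj\le(en/K)^K(en/d)^j=e^{N+O(K)}.$$
By Markov's inequality and Lemma 1, the probability that $\mathcal G$ holds and some such $S$ exists is at most
$$\exp\big(N+O(K)+w^2/\eta-(1-\kappa\eta-o(1))M\big).\tag{12}$$
This tends to zero once $(1-\kappa\eta)(1+\epsilon)>1$. Part (a) follows with $\gamma_0=\eta/2$, using Theorem 1(b). ∎

For (c), we have $j=d\le2K$, and the competing atoms may be skipped at different nodes. Define
$$\Phi_S(\mathbf z_1,\ldots,\mathbf z_d)^2=\sup\sum_{i=1}^d\frac{\|P_{\mathcal U_i}\mathbf z_{\pi(i)}\|^2}{r_i}.\tag{13}$$
The supremum runs over permutations $\pi$, chains $C_1\subseteq\cdots\subseteq C_d\subsetneq S$, and subspaces $\mathcal Y$ of the span of $\mathbf A_S$. Here $\mathcal U_i=\Pi_{C_i}^\perp\mathcal Y$ is required to have dimension $r_i\ge1$, and $P_{\mathcal U_i}$ is its orthogonal projector. This defines a seminorm bounded by the Frobenius norm.

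**Lemma 2.** *For independent standard Gaussian vectors $\mathbf z_i$ in the span of $\mathbf A_S$, the seminorm (13) satisfies $\mathbb E\Phi_S\le\kappa\sqrt{K\log(2d)}$.*

*Proof.* The ranks $r_i$ are non-increasing. The number of choices of permutation, chain and ranks is therefore at most
$$d!\,(d+1)^K\,2^{K+d}\le e^{\kappa K\log(2d)}.$$
By (F1), maximizing over these choices adds at most $\kappa\sqrt{K\log(2d)}$ to the largest expectation. We may thus fix them and take $\pi$ to be the identity.

Put $C_{d+1}=S$ and $\mathcal U_{d+1}=\{0\}$. Let $\mathcal B_i$ be the range of $\Pi_{C_{i+1}}-\Pi_{C_i}$, and let $k_i$ be its dimension. These spaces are mutually orthogonal, $\sum_ik_i\le K$, and
$$\mathcal U_i\subseteq\mathcal B_i\oplus\mathcal U_{i+1}.$$

Measure the distance between subspaces of equal dimension by the minimum of $\|\mathbf U-\mathbf V\|$ over their orthonormal bases. For $0<u\le1$, the $r$-dimensional subspaces of $\mathbb C^q$ have a $u$-net with at most $(\kappa/u)^{2r(q-r)}$ elements [15].

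We build approximating sequences backwards. Set $\mathcal V_{d+1}=\{0\}$. Given $\mathcal V_{i+1}$, let $\mathcal V_i$ range over a fixed $d^{-2}$-net of the $r_i$-dimensional subspaces of $\mathcal B_i\oplus\mathcal V_{i+1}$. These subspaces have codimension at most $k_i$. The number of tails $(\mathcal V_a,\ldots,\mathcal V_d)$ is therefore at most
$$\exp\Big(\kappa\log(2d)\sum_{i\ge a}r_ik_i\Big).\tag{14}$$

Suppose that $\mathcal U_{i+1}$ and $\mathcal V_{i+1}$ are at distance $u$. Then some isometry from $\mathcal B_i\oplus\mathcal U_{i+1}$ onto $\mathcal B_i\oplus\mathcal V_{i+1}$ moves unit vectors by at most $u$. Hence some choice of $\mathcal V_i$ is within $u+d^{-2}$ of $\mathcal U_i$. By induction, every sequence $(\mathcal U_i)$ is approximated to within $1/d$ in each position, and
$$\|P_{\mathcal U_i}\mathbf z_i\|^2\le2\|P_{\mathcal V_i}\mathbf z_i\|^2+2\|\mathbf z_i\|^2/d^2.$$
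The last terms have total expectation $2K/d$.

For a fixed tail, $\sum_{i\ge a}\|P_{\mathcal V_i}\mathbf z_i\|^2$ is a squared Gaussian norm in dimension $\sum_{i\ge a}r_i$. Using (F2) with parameter $-1/2$, the count (14) and Jensen's inequality, we get
$$\mathbb E\max\sum_{i\ge a}\|P_{\mathcal V_i}\mathbf z_i\|^2\le\kappa\log(2d)\sum_{i\ge a}r_i(k_i+1).$$
Since $1/r_i$ is non-decreasing, we can write $1/r_i=\sum_{a\le i}\nu_a$ with $\nu_a\ge0$. Multiplying by $\nu_a$ and summing over $a$ gives
$$\mathbb E\max\sum_i\frac{\|P_{\mathcal V_i}\mathbf z_i\|^2}{r_i}\le\kappa\log(2d)\sum_i(k_i+1)\le3\kappa K\log(2d).$$
This proves the lemma. ∎

*Proof of (c).* Suppose that $\mathcal T_d$ fails for some noiseless $\mathbf Y$. Then distinct indices $g_1,\ldots,g_d$, forming a set $J$, are skipped at nodes $C_1\subseteq\cdots\subseteq C_d\subsetneq S$. Let $\mathcal Y$ be the range of $\mathbf Y$. Each $r_i$ is positive, because $\mathbf X$ has non-zero rows on $S\setminus C_i$.

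Normalizing a projected atom cannot decrease its score, so
$$\tau_{C_i}^2\ge\frac1K\sum_{s\in S}\|P_{\mathcal U_i}\mathbf a_s\|^2\ge\frac{\lambda_Sr_i}K.$$
Since $g_i$ is skipped,
$$\|P_{\mathcal U_i}\mathbf h_{g_i}\|^2\ge\tau_{C_i}^2\|\Pi_{C_i}^\perp\mathbf h_{g_i}\|^2\ge\frac{\lambda_Sr_i}K\|\Pi_S^\perp\mathbf h_{g_i}\|^2.$$
Dividing by $r_i$ and summing shows that $(S,J)$ is bad for the seminorm (13). The failure probability on $\mathcal G$ is thus bounded by (12), with $w^2=\kappa K\log(2d)$.

Under the first hypothesis of (c), $w^2=o(M)$, and we conclude as in (a). Under the second, $M\ge\kappa_0K\log(n)/2$. Fix an absolute $\eta$ with $\kappa\eta\le1/2$. The positive terms in the exponent of (12) are then $O(K\log n)$. A large $\kappa_0$ ensures both that $m\ge2m_*$ and that (12) tends to zero. ∎

### C. Proof of Theorem 2(b)

We first show that certain prescribed Gram matrices occur, approximately, among the columns of $\mathbf H$. The argument combines a truncated second moment with concentration, in the manner of Frieze [16].

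**Lemma 3.** *Let $q\asymp K$ and $K\Lambda=O(m)$. Let $\boldsymbol\Sigma=\mathbf I_q+\boldsymbol\Delta$ be real and positive definite, with*
$$\operatorname{rank}\boldsymbol\Delta\le2,\qquad\|\boldsymbol\Delta\|\le1,\qquad m\|\boldsymbol\Delta\|^2=O(K\Lambda).$$
*For the principal submatrices indexed by $J$, put $D(J)=\operatorname{tr}\boldsymbol\Delta_J-\log\det\boldsymbol\Sigma_J$. Suppose that*
$$mD(J)\le|J|\Lambda\quad\text{for all }J\subseteq\{1,\ldots,q\}.\tag{15}$$
*Then w.h.p. some ordered set $Q$ of $q$ distinct indices in $\{1,\ldots,\lfloor n/2\rfloor\}$ satisfies*
$$\|\mathbf H_Q^H\mathbf H_Q/m-\boldsymbol\Sigma\|=o\big(\sqrt{K\Lambda/m}\big).$$

*Proof.* Let $\mathbb P_\Sigma$ be the law of an $m\times q$ matrix with independent $\mathcal{CN}(0,\boldsymbol\Sigma)$ rows. Let $\mathcal L_J$ be the likelihood ratio of its columns in $J$ with respect to the standard law. Write $\mathcal L$ when $J$ is the full set.

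Under $\mathbb P_\Sigma$, the variable $\log\mathcal L_J-mD(J)$ is a sum of at most two terms $\mu(\xi-m)$. Here $\mu$ is an eigenvalue of $\boldsymbol\Delta_J$, and $\xi$ is as in (F2) with $r=m$. Put $\omega=K\Lambda^{3/4}$. Then
$$\mathbb P_\Sigma\big(\log\mathcal L_J>mD(J)+\omega\big)\le4e^{-K\sqrt\Lambda/\kappa}.$$

Let $\mathcal E$ be the set of matrices $\mathbf B$ such that $\log\mathcal L_J\le mD(J)+\omega$ for all $J$ and $\|\mathbf B^H\mathbf B/m-\boldsymbol\Sigma\|\le\kappa\sqrt{K/m}$. A union bound over the $2^q$ sets $J$, together with (F3), gives $\mathbb P_\Sigma(\mathcal E)\ge1/2$.

Form $q$ disjoint groups of $R=\lfloor n/(2q)\rfloor$ columns in the first half of $\mathbf H$. Note that $\log R=\Lambda+O(1)$. Summing over selections $Q$ of one column per group, define
$$V=R^{-q}\sum_Q\mathcal L(\mathbf H_Q)\,1_{\mathcal E}(\mathbf H_Q).$$
Then $\mathbb EV\ge1/2$. If $Q$ and $Q'$ agree exactly in the groups indexed by $J$, integrating out the other columns of $Q'$ gives
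$$\mathbb E\big[\mathcal L(\mathbf H_Q)1_{\mathcal E}(\mathbf H_Q)\mathcal L(\mathbf H_{Q'})\big]=\mathbb E_\Sigma[1_{\mathcal E}\mathcal L_J]\le e^{mD(J)+\omega}.$$
Such pairs form a fraction at most $R^{-|J|}$ of all pairs. By (15), $\mathbb EV^2\le e^{\omega+O(K)}$. The Cauchy–Schwarz inequality gives $\mathbb P(V>0)\ge e^{-2\omega}$ for large problem sizes.

The Frobenius distance from $\mathbf H$ to $\{V>0\}$ is 1-Lipschitz. By the lower tail in (F1), its mean is at most $\sqrt{2\omega}$. By the upper tail, it is less than $3\sqrt\omega$ w.h.p. Some $\mathbf H_Q$ then lies within $3\sqrt\omega$ of a matrix in $\mathcal E$, whose spectral norm is $O(\sqrt m)$. Since $\omega=o(m)$, the resulting Gram error is $O(\sqrt{\omega/m})=o(\sqrt{K\Lambda/m})$. ∎

To prove (b), it suffices to find a $K$-set $S$ and a vector $\mathbf y$ in the span of $\mathbf A_S$ for which $d$ outside atoms strictly outscore every atom of $S$. A small perturbation then makes all $K$ coefficients non-zero, and each of the first $d$ children of the root carries a wrong index. Write $\mathbf b_g=\mathbf h_g/\sqrt m$. By (8), these vectors have norm $1+o(1)$, uniformly in $g$.

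*Regime I.* For a small fixed $\eta>0$, put
$$d'=d+\lfloor\eta d\rfloor,\qquad t=(1+\eta)^2\frac{d'}K,\qquad p=\frac t{1+t},\qquad L=\log(1+t).$$
Split $q=K+d'$ coordinates into blocks $S$ and $G$ of sizes $K$ and $d'$. Let $\mathbf u$ and $\mathbf v$ be their normalized indicator vectors, and set
$$\boldsymbol\Delta=-p\,\mathbf{uu}^T+p\,\mathbf{vv}^T+\sqrt{p(1-p)}\,(\mathbf{uv}^T+\mathbf{vu}^T).$$
Then $\|\boldsymbol\Delta\|^2=p$ is bounded away from one. The assumed range of $m$ gives $mt\asymp K\Lambda$.

If $J$ contains fractions $\alpha$ and $\alpha'$ of the two blocks, then
$$D(J)=D(\alpha,\alpha')=(\alpha'-\alpha)p-\log(1-\alpha p+\alpha'p-\alpha\alpha'p).$$
This is convex in each variable separately, and $|J|$ is linear in them. It therefore suffices to check (15) at the corners of $[0,1]^2$. The corner $(0,0)$ is trivial.

First take $\eta=0$. Then $p=d/(K+d)$ and $p\le L\le1$, so
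$$D(1,1)=L,\qquad D(1,0)=L-p\le(1-p)L,\qquad D(0,1)=p-\log(1+p)\le pL.$$
These are the three required inequalities for $m=(K+d)\Lambda/L$. A positive $\eta$ multiplies $t$ by $1+O(\eta)$. It also multiplies each corner value by $1+O(\eta)$, because these are smooth functions of $t$, positive for $t>0$, with zeros of order $1$, $2$ and $2$ at the origin. By (6) and $m\le(1-\epsilon)m_*$, condition (15) holds when $\eta$ is small enough.

Lemma 3 now supplies columns, again labeled $S$ and $G$, for which the Gram matrix $\boldsymbol\Gamma$ of the $\mathbf b_g$ satisfies $\|\boldsymbol\Gamma-\boldsymbol\Sigma\|=o(\sqrt t)$. Put
$$\mathbf y=\mathbf B_S\boldsymbol\Gamma_{SS}^{-1}\mathbf 1,\qquad\text{so that}\qquad\mathbf B_S^H\mathbf y=\mathbf 1.\tag{16}$$
We have $\boldsymbol\Sigma_{GS}\boldsymbol\Sigma_{SS}^{-1}\mathbf 1=(1+\eta)\mathbf 1$, and $\boldsymbol\Sigma_{SS}^{-1}$ has bounded norm. Therefore
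$$\|\mathbf B_G^H\mathbf y-(1+\eta)\mathbf 1\|=o(\sqrt{tK})=o(\sqrt d).$$
The number of $g\in G$ with $|\mathbf b_g^H\mathbf y|<1+\eta/2$ is thus $o(d)$. Being an integer, it is eventually at most $\lfloor\eta d\rfloor$. At least $d$ outside atoms then outscore all of $S$.

*Regime II.* Put $t=t_\beta$, $p=t/(1+t)$ and $L=\log(1+t)$. Take $q=K$ and $\boldsymbol\Delta=-p\,\mathbf{11}^T/K$. For $|J|=\alpha K$, convexity gives
$$D(J)=-\alpha p-\log(1-\alpha p)\le\alpha(L-p).$$
By (7), $c_\beta L=1+(1-\beta)t$ and $c_\beta p=(1-\beta)t$. Hence $c_\beta(L-p)=1$, and (15) holds.

Use Lemma 3 to choose $S$ as a function of the first half of the dictionary, and define $\mathbf y$ by (16). Then $\|\mathbf y\|^2=\mathbf 1^T\boldsymbol\Gamma_{SS}^{-1}\mathbf 1\sim K(1+t)$. The columns in the second half are independent of $\mathbf y$. For each of them, (7) gives
$$\mathbb P\big(|\mathbf b_g^H\mathbf y|^2>1+\epsilon/2\ \big|\ \mathbf y\big)=e^{-(1+\epsilon/2)m/\|\mathbf y\|^2}\ge e^{-(1-\epsilon/2)(1-\beta)\Lambda}$$
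for large problem sizes. Since $n/d=e^{(1-\beta+o(1))\Lambda}$, the number of such columns is conditionally binomial, and its mean divided by $d$ tends to infinity. It is at least $d$ w.h.p. ∎

### D. Proof of Theorem 3

Since $c>1/(b+1)$, Theorem 2(c) applies with $d=b+1$. Thus w.h.p. every correct path skips at most $b$ indices, which proves the upper bound.

For the lower bound, assume $b\ge1$, the case $b=0$ being trivial. By property 3 of Section III-B, a successful subtree contains the correct path of every signal. We exhibit order $K^b$ distinct correct paths.

Let $G=\{1,\ldots,b\}$ and $\theta_g=1+(2(b-g)+1)\eta$ for $g\in G$. Since $cb<1$, we can fix $\eta>0$ with $2b\eta\le1$ and $c\|\boldsymbol\theta\|^2<1$.

Condition on $\mathbf A_G$, whose Gram matrix is $\mathbf I+o(1)$ w.h.p. Each other column independently satisfies
$$\|\mathbf A_G^H\mathbf h_s-\sqrt m\,\boldsymbol\theta/K\|\le1$$
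with probability $\exp(-(c\|\boldsymbol\theta\|^2+o(1))\Lambda)$. The ratio of this probability to $K/n$ tends to infinity. Hence w.h.p. at least $K$ columns qualify, and we let $S$ index the first $K$ of them.

This selection is independent of the components $\Pi_G^\perp\mathbf h_s$. Conditioning on one such component and using (F2) and the Cauchy–Schwarz inequality, we find that w.h.p.
$$\max_{s\in S}\sum_{s'\in S\setminus\{s\}}|\mathbf h_s^H\Pi_G^\perp\mathbf h_{s'}|=O(K\sqrt m).$$
Also, $\|\Pi_G\mathbf h_s\|^2=O(m/K^2)$ for $s\in S$, and $K/\sqrt m\to0$. Together with (8), this gives
$$\|\mathbf A_S^H\mathbf A_S-\mathbf I\|_\infty=o(1),\qquad\mathbf a_g^H\mathbf a_s=\frac{\theta_g+o(1)}K\quad(g\in G,\ s\in S),\tag{17}$$
uniformly.

Let $\mathbf x$ have entries in $[1,2]$ on $S$, and let $C\subset S$. The residual is $\mathbf r=\mathbf A_{S\setminus C}\mathbf x_{S\setminus C}-\mathbf A_C\mathbf v$, where $\mathbf v=\mathbf A_C^\dagger\mathbf A_{S\setminus C}\mathbf x_{S\setminus C}$. By (17), $\|\mathbf v\|_\infty=o(1)$, and the projected atoms indexed by $G\cup(S\setminus C)$ have norm $1-o(1)$. Uniformly in $C$ and $\mathbf x$, for $s\in S\setminus C$ and $g\in G$,
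$$\|\mathbf r\|\sigma_C(s)=x_s+o(1),\qquad\|\mathbf r\|\sigma_C(g)=\frac{\theta_g}K\sum_{s\in S\setminus C}x_s+o(1).\tag{18}$$

Choose any integers $1\le i_1<\cdots<i_b\le\eta K/4$. Give the $i$-th element of $S$ the coefficient $1+2\eta\,|\{g:i_g\ge i\}|$. By (18), the correct path selects the coefficients in non-increasing order.

For $|C|\le\eta K/4$, the second quantity in (18) is within $\eta/2+o(1)$ of $\theta_g$. The largest remaining coefficient is at least $\theta_g+\eta$ when $|C|<i_g$, and it equals $\theta_g-\eta$ when $|C|=i_g$. Hence $g$ is skipped exactly when $|C|=i_g$.

No other index is skipped, because the total is at most $b$. The $\binom{\lfloor\eta K/4\rfloor}{b}$ choices of $(i_1,\ldots,i_b)$ therefore give distinct correct paths. ∎

### E. Proof of Proposition 2

*(a)* We follow the Welch-type argument for cumulative coherence in [17]. Put $k=K-1\ge1$. MB-coherence at the root requires $\|\mathbf A_S^H\mathbf a_g\|_1<2$ for every $K$-set $S$ and every $g\in S$. Thus the $k$ largest off-diagonal magnitudes in any row of $\mathbf A^H\mathbf A$ sum to less than one.

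If $u<1/k$ is the $k$-th largest of them, the off-diagonal energy of that row is less than
$$(1-(k-1)u)^2+(n-2)u^2\le\max\{1,(n-1)/k^2\},$$
by convexity in $u$. On the other hand, $\|\mathbf A^H\mathbf A\|_F^2\ge n^2/m$. Some row therefore has off-diagonal energy at least $n/m-1\ge n/(2m)\ge1$. It follows that $m>k^2/2$.

*(b)* Given $\mathbf A_S$, each entry of $\mathbf A_S^\dagger\mathbf h_g$ is complex Gaussian with variance at least one. Its magnitude is below $1/4$ with probability at most $1/16$.

Two applications of Markov's inequality show that, with probability at least $3/4$, half of the entries have magnitude at least $1/4$ and $\|\mathbf h_g\|^2\le8m$. In that case,
$$\|\mathbf A_S^\dagger\mathbf a_g\|_1\ge K/\sqrt{512m}\ge1.$$
These events are conditionally independent over $g\notin S$, and $d=o(n)$. Hence (3) fails w.h.p.

*(c)* Put $q=K+d$ and $p=d/q$. For a small fixed $\eta>0$, take $\boldsymbol\Delta=(1+\eta)\sqrt p\,\mathbf{11}^T/q$. Since $u-\log(1+u)\le u^2/2$ for $u\ge0$,
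$$D(J)\le\frac{(1+\eta)^2p\,|J|}{2q}.$$
By (6) and $p\le\log(1+d/K)$, we have $m_*p\le(1+o(1))q\Lambda$. Thus (15) holds for $m\le(2-\epsilon)m_*$ and small $\eta$.

Since $K\Lambda/m=O(p)$, Lemma 3 and (8) give $\delta_{K+d}\ge(1+\eta-o(1))\sqrt p$ w.h.p. This violates (1). ∎
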